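\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary approach to parameter estimation for the stochastic heat equation with space-only noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
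\maketitle
\vspace{-2em}

{\footnotesize
\begin{tabular}{l@{\ \ }p{350pt}}
\hline\\[-.2em]
\textsc{Abstract:} &
We give a short proof of consistency and asymptotic normality for the drift and volatility estimators of Cialenco and Kim. A second difference of the solution is written as a single Wiener integral. A supremum bound on the heat kernel then gives the covariance matrix of the data, and Lyapunov's theorem finishes the proof. The same argument covers the line and the interval, any number of observation times, and samples of the solution or of its derivative. It strengthens consistency to almost sure convergence. It also shows that the original central limit theorem needs a correction when the finite-difference step has order $N^{-\gamma}$ with $1\le\gamma\le3/2$, and it gives the correct limit for every $\gamma\ge1$.\\[.5em]
\textsc{Keywords:} & SPDEs, space-only noise, quadratic variation, finite differences, Gaussian quadratic forms.\\
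\textsc{MSC2020:} & Primary 60H15; Secondary 60F05, 62F12\\[1em]
\hline
\end{tabular}}

\section{Introduction}

The coefficients of a stochastic partial differential equation (SPDE) can often be recovered from the small-scale oscillations of one path of its solution; see \cite{Cia18} for a survey of inference for SPDEs. This note concerns the equation
\begin{equation}\label{eq:she}
u_t(t,x)=\theta u_{xx}(t,x)+\sigma\dot W(x),\qquad u(0,x)=0,\qquad t>0,\ x\in G,
\end{equation}
where $\dot W$ is a Gaussian white noise in space, $\theta>0$ and $\sigma\ne0$. (If $\sigma=0$, then $u\equiv0$.) The domain $G$ is either $\bR$, or $(0,\pi)$ with Dirichlet boundary conditions.

Inference for \eqref{eq:she} began with \cite{CKL20}. Cialenco and Kim \cite{CK22} then studied estimators of $\theta^2$ and $\sigma^2$ built from $N$ spatial increments of $u_x$ at each of $M$ times. In their main result, \cite[Theorem~3.6]{CK22}, the derivative is replaced by a difference quotient with step of order $N^{-\gamma}$, $\gamma\ge1$. The theorem asserts that, once an explicit factor $\mu$ is removed, the estimators are consistent and asymptotically normal with variances $2\theta^4$ and $2\sigma^4$. The proof expands double time integrals of the heat kernel and applies the Malliavin--Stein method. The interval is handled by a separate Fourier series calculation.

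Two other approaches to such results are known. The first writes the solution as a reference process plus a smoother remainder, proves a limit theorem for the reference process, and shows that the remainder does not affect it. This is the method of Cialenco and Huang \cite{CH20}. Cialenco, Kim and Pasemann \cite{CKP24} extended it to higher-order differences, using H\"older--Zygmund norms and iterated integrals of fractional Brownian motion. The second is the theory of generalized quadratic variations of Gaussian processes with stationary increments \cite{IL97,ABLN20}. It requires an expansion of the variogram and bounds on derivatives of the remainder, and it fits the case of $G=\bR$, one time, and a fixed difference scheme on a uniform grid.

This note makes three \textbf{contributions}. \textbf{First}, we reduce the analysis of the SPDE to one identity, Lemma~\ref{lem:key}, and one estimate, the boundedness of the heat kernel at positive times. There is no variogram to expand and no perturbation theorem to prove, and we use neither stationarity nor Malliavin calculus. \textbf{Second}, a single limit theorem, Theorem~\ref{th:Q}, treats both domains, both kinds of observation, and all $M$ and $\gamma$, with almost sure consistency throughout. \textbf{Third}, we correct the statement of \cite[Theorem~3.6]{CK22}. Its consistency assertions are true for all $\gamma\ge1$ and its normal limits are true for $\gamma>3/2$, and we prove all of these. For $1\le\gamma\le3/2$ \emph{the normal limits are false as printed}: the variance is larger when $\gamma=1$, and a bias survives when $1<\gamma\le3/2$. Theorem~\ref{th:main} gives the true behavior in every case.

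Several of the ideas are borrowed. Lemma~\ref{lem:key} is a weak form, valid on both domains, of the decomposition of $u_x$ on the line in \cite[(3.2)]{CK22}, combined with the classical Peano kernel formula for a finite difference. Diagonalizing a Gaussian quadratic form and bounding its eigenvalues by row sums is a standard device. Hildebrandt and Trabs \cite[Proposition~3.1 and Remark~3.2]{HT21} use it in place of Malliavin calculus for SPDEs with space-time noise. The constants $2/3$ and $9/4$ that we obtain for forward differences go back to Gloter's work on integrated diffusions \cite{Glo00}. What we add is the direct computation of the covariance matrix in Proposition~\ref{prop:cov}. None of the results cited above is used in the proofs.

Section~\ref{sec:analytic} contains the identity and Section~\ref{sec:stats} the limit theorems. We close with some remarks in Section~\ref{sec:remarks}. A few elementary calculations are collected in the appendix.

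\section{Analytical properties of the increments}\label{sec:analytic}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(G)$, and write $W(f)=\int_Gf\dif W$. These variables are jointly Gaussian and centered, with $\bE\,W(f)W(g)=\langle f,g\rangle$. On $\bR$ and on $(0,\pi)$, respectively, the heat kernel is
\[
\cP(t,x,y)=\frac{e^{-(x-y)^2/(4\theta t)}}{\sqrt{4\pi\theta t}}
\qquad\text{and}\qquad
\cP(t,x,y)=\frac2\pi\sum_{n\ge1}e^{-n^2\theta t}\sin(nx)\sin(ny).
\]
In both cases $\cP$ is smooth for $t>0$, is symmetric in $(x,y)$, and satisfies $\partial_t\cP=\theta\,\partial_x^2\cP$. The operators $S_tf(x)=\int_G\cP(t,x,y)f(y)\dif y$ form a strongly continuous semigroup of self-adjoint contractions on $L^2(G)$. We also have the standard bounds (see Appendix~\ref{app:kernel})
\begin{equation}\label{eq:kernel}
|\cP(t,x,y)|\le(\pi\theta t)^{-1/2},\qquad
\|\partial_x^m\cP(t,x,\cdot)\|\le C_\theta\,t^{-(2m+1)/4},\quad m=0,1.
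\end{equation}
The second bound is integrable at $t=0$ and serves only to justify the time integrals. It shows that the mild solution
\begin{equation}\label{eq:mild}
u(t,x)=\sigma\int_0^tW\big(\cP(s,x,\cdot)\big)\dif s=\sigma W\Big(\int_0^t\cP(s,x,\cdot)\dif s\Big)
\end{equation}
is well defined as a Bochner integral. By dominated convergence, $u$ has a mean-square derivative $u_x$, given by \eqref{eq:mild} with $\partial_x\cP$ in place of $\cP$.

Fix $a,b\in[0,1]$ with $a+b>0$, and define, in the spatial variable,
\[
\Delta_hf(x)=\frac{f(x+ah)-f(x-bh)}{(a+b)h}\quad(h>0),\qquad \Delta_0f(x)=f'(x).
\]
Let $U$ be an auxiliary random variable, uniform on $[-bh,ah]$, with $U=0$ if $h=0$. We write $\sE$ for expectation over auxiliary variables. Then $\Delta_hf(x)=\sE f'(x+U)$, so for $f\in C^2$ and $x<x'$,
\begin{equation}\label{eq:peano}
\Delta_hf(x')-\Delta_hf(x)=\int k(z)f''(z)\dif z,\qquad
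k(z):=\sE\,1_{(x+U,\,x'+U]}(z).
\end{equation}
The function $k$ is deterministic and nonnegative, and its integral is $x'-x$.

\begin{lemma}\label{lem:key}
Let $t>0$, $h\ge0$ and $x<x'$, with $[x-bh,x'+ah]\subset\overline G$. With $k$ as in \eqref{eq:peano},
\[
\Delta_hu(t,x')-\Delta_hu(t,x)=\frac\sigma\theta\,W(S_tk-k)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:peano} to $f=\cP(s,\cdot,y)$ and use the heat equation:
\[
\theta\big[\Delta_h\cP(s,x',y)-\Delta_h\cP(s,x,y)\big]
=\int_Gk(z)\,\partial_s\cP(s,z,y)\dif z=\partial_s(S_sk)(y).
\]
The integral of the right side over $s\in[\varepsilon,t]$ is $S_tk-S_\varepsilon k$, which tends to $S_tk-k$ in $L^2(G)$ as $\varepsilon\downarrow0$. Now apply $(\sigma/\theta)W$ and use \eqref{eq:mild}.
\end{proof}

\begin{remark}
The derivative $u_x$ also exists pathwise. With $h=0$, the lemma gives $\bE|u_x(t,x')-u_x(t,x)|^2\le4\sigma^2\theta^{-2}|x'-x|$. By Kolmogorov's criterion, the Gaussian process $u_x(t,\cdot)$ has a continuous version. Integrating it in $x$ gives a $C^1$ version of $u(t,\cdot)$.
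\end{remark}

\section{Statistical analysis}\label{sec:stats}

Fix times $0<t_1<\dots<t_M$ and numbers $A<B$. Put $\delta=(B-A)/N$ and $x_i=A+i\delta$ for $0\le i\le N$. The data are the values $\Delta_hu(t_j,x_i)$, where
\[
h=0\quad\text{if $u_x$ is observed},\qquad
h=(B-A)N^{-\gamma},\ \ \gamma\ge1,\quad\text{if $u$ is observed}.
\]
We assume that all sampling points lie in $\overline G$ for large $N$. The sampling scheme enters only through the ratio
\[
r_N:=(a+b)h/\delta\in[0,2]
\]
and its limit $r_\infty$. Define
\[
X_{ji}=\frac{\theta}{\sigma\sqrt\delta}\big(\Delta_hu(t_j,x_i)-\Delta_hu(t_j,x_{i-1})\big),\qquad
Q_{N,M}=\frac1{NM}\sum_{j=1}^M\sum_{i=1}^NX_{ji}^2 .
\]

Let $D$ be the difference of two independent uniform variables on $[0,1]$, and set
\begin{equation}\label{eq:rho}
\rho_n(r)=\sE\,(1-|n+rD|)_+,\qquad n\in\bZ,\ r\in[0,2].
\end{equation}
These weights are nonnegative, even in $n$ and continuous in $r$, and they vanish for $|n|\ge3$. They sum to one, because $\sum_n(1-|n+z|)_+=1$ for every $z\in\bR$.

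\begin{proposition}\label{prop:cov}
The vector $(X_{ji})$ is centered Gaussian, and for all indices
\[
\big|\bE X_{ji}X_{j'i'}-\rho_{i-i'}(r_N)\big|\le\frac KN,\qquad K:=\frac{3(B-A)}{\sqrt{\pi\theta t_1}}.
\]
\end{proposition}

\begin{proof}
Let $k_i$ be the function in \eqref{eq:peano} for the pair $x_{i-1}<x_i$. By Lemma~\ref{lem:key}, $X_{ji}=\delta^{-1/2}W(S_{t_j}k_i-k_i)$. Hence
\[
\delta\,\bE X_{ji}X_{j'i'}=\langle k_i,k_{i'}\rangle+\big\langle k_i,(S_{t_j+t_{j'}}-S_{t_j}-S_{t_{j'}})k_{i'}\big\rangle .
\]
Both $k_i$ and $k_{i'}$ have $L^1$ norm $\delta$. By the first bound in \eqref{eq:kernel}, the last term is therefore at most $3\delta^2(\pi\theta t_1)^{-1/2}=\delta K/N$ in absolute value. The first term is the expected overlap of two independently shifted intervals of length $\delta$. If $U'$ is an independent copy of $U$, then $U-U'$ has the law of $\delta r_ND$, so
\[
\langle k_i,k_{i'}\rangle=\sE\,\big(\delta-|(i-i')\delta+U-U'|\big)_+=\delta\,\rho_{i-i'}(r_N).\qedhere
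\]
\end{proof}

\begin{theorem}\label{th:Q}
As $N\to\infty$, we have $Q_{N,M}\to\rho_0(r_\infty)$ a.s., and
\[
\sqrt N\,\big(Q_{N,M}-\rho_0(r_N)\big)\tod\cN\Big(0,\;2\sum_{|n|\le2}\rho_n(r_\infty)^2\Big).
\]
\end{theorem}

\begin{proof}
Let $\Sigma$ be the covariance matrix of the $NM$ variables $X_{ji}/\sqrt M$, and let $\lambda_\ell\ge0$ be its eigenvalues. Write $\rho_n=\rho_n(r_N)$. Proposition~\ref{prop:cov} and $\sum_n\rho_n=1$ give
\begin{equation}\label{eq:eig}
\max_\ell\lambda_\ell\le1+K,\qquad
\sum_\ell\lambda_\ell=N\rho_0+O(1),\qquad
\sum_\ell\lambda_\ell^2=N\sum_n\rho_n^2+O(1).
\end{equation}
Indeed, every absolute row sum of $\Sigma$ is at most $1+K$, and $\tr\Sigma$ is within $K$ of $N\rho_0$. The third quantity is the sum of the squared entries of $\Sigma$. For $N\ge2$ it is within $2K+K^2$ of $\sum_{i,i'}\rho_{i-i'}^2=\sum_{|n|\le2}(N-|n|)\rho_n^2$.

In particular, $\bE Q_{N,M}=\rho_0(r_N)+O(1/N)$, and it remains to study $F_N:=N(Q_{N,M}-\bE Q_{N,M})$. Diagonalizing $\Sigma$, we get
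\[
F_N\overset d=\sum_\ell\lambda_\ell(Z_\ell^2-1),
\]
with independent standard normal $Z_\ell$. Recall that $\bE(Z_\ell^2-1)^2=2$ and $\bE(Z_\ell^2-1)^4=60$. By \eqref{eq:eig}, the variance of $F_N/\sqrt N$ tends to $2\sum_n\rho_n(r_\infty)^2>0$, while
\[
N^{-2}\sum_\ell\lambda_\ell^4\le N^{-2}(1+K)^2\sum_\ell\lambda_\ell^2=O(1/N).
\]
Lyapunov's theorem gives the normal limit. Finally,
\[
\bE(F_N/N)^4\le60N^{-4}\Big(\sum_\ell\lambda_\ell^2\Big)^2=O(N^{-2})
\]
is summable, so $F_N/N\to0$ a.s.
\end{proof}

\subsection{Observations of $u_x$}

For $h=0$, the estimators of \cite{CK22} are
\[
\wh\theta^2_{N,M}=\frac{\sigma^2M(B-A)}{\sum_{j,i}\big(u_x(t_j,x_i)-u_x(t_j,x_{i-1})\big)^2},\qquad
\wh\sigma^2_{N,M}=\frac{\theta^2\sum_{j,i}\big(u_x(t_j,x_i)-u_x(t_j,x_{i-1})\big)^2}{M(B-A)}.
\]
Here and below, each parameter is estimated with the other one known. The next result is \cite[Theorem~3.5]{CK22}, together with its counterpart on the interval.

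\begin{theorem}\label{th:ux}
Let $G=\bR$ or $G=(0,\pi)$. As $N\to\infty$, we have $\wh\theta^2_{N,M}\to\theta^2$ and $\wh\sigma^2_{N,M}\to\sigma^2$ a.s., and
\[
\sqrt N\big(\wh\theta^2_{N,M}-\theta^2\big)\tod\cN(0,2\theta^4),\qquad
\sqrt N\big(\wh\sigma^2_{N,M}-\sigma^2\big)\tod\cN(0,2\sigma^4).
\]
\end{theorem}

\begin{proof}
Here $r_N=0$, so $\rho_0=1$ and the other weights vanish. Since $\wh\sigma^2_{N,M}=\sigma^2Q_{N,M}$ and $\wh\theta^2_{N,M}=\theta^2/Q_{N,M}$, the claims follow from Theorem~\ref{th:Q} and the delta method.
\end{proof}

\subsection{Observations of $u$}

Now let $h=(B-A)N^{-\gamma}$, so that $u$ is sampled at the points $(t_j,x_i+ah)$ and $(t_j,x_i-bh)$. The estimators become
\begin{align*}
\wt\theta^2_{N,M}&=\frac{\sigma^2M(B-A)}{\sum_{j,i}\big(\Delta_hu(t_j,x_i)-\Delta_hu(t_j,x_{i-1})\big)^2}=\frac{\theta^2}{Q_{N,M}},\\
\wt\sigma^2_{N,M}&=\frac{\theta^2\sum_{j,i}\big(\Delta_hu(t_j,x_i)-\Delta_hu(t_j,x_{i-1})\big)^2}{M(B-A)}=\sigma^2Q_{N,M}.
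\end{align*}
We have $r_N=(a+b)N^{1-\gamma}$, so $r_\infty=a+b$ if $\gamma=1$ and $r_\infty=0$ if $\gamma>1$. Evaluating \eqref{eq:rho} (see Appendix~\ref{app:rho}) gives
\begin{equation}\label{eq:values}
\rho_0(r)=\begin{cases}1-\dfrac r3,&r\le1,\\[2mm]\dfrac1r-\dfrac1{3r^2},&r\ge1,\end{cases}
\qquad
\rho_2(r)=\begin{cases}0,&r\le1,\\[1mm]\dfrac{(r-1)^3}{6r^2},&r\ge1,\end{cases}
\qquad
\rho_1=\frac{1-\rho_0}2-\rho_2 .
\end{equation}
Set
\[
\mu_N=\rho_0(r_N),\qquad \mu=\rho_0(r_\infty),\qquad
\kappa=1+2\,\frac{\rho_1(r_\infty)^2+\rho_2(r_\infty)^2}{\mu^2}.
\]
These numbers do not depend on $\theta$ or $\sigma$, and $\mu$ is exactly the correction constant of \cite{CK22}. If $\gamma>1$, then $\mu=\kappa=1$. If $\gamma=1$, then $\mu_N=\mu<1$, and so $\kappa>1$ because the weights sum to one. We can now state the main result.

\begin{theorem}\label{th:main}
Let $G=\bR$ or $G=(0,\pi)$, let $M\ge1$ and $\gamma\ge1$, and let $a,b\in[0,1]$ with $a+b>0$. The following hold as $N\to\infty$.
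\begin{enumerate}
\item[(i)] $\mu\,\wt\theta^2_{N,M}\to\theta^2$ and $\mu^{-1}\wt\sigma^2_{N,M}\to\sigma^2$ almost surely.
\item[(ii)] For every $\gamma\ge1$,
\[
\sqrt N\big(\mu_N\wt\theta^2_{N,M}-\theta^2\big)\tod\cN(0,2\kappa\theta^4),\qquad
\sqrt N\big(\mu_N^{-1}\wt\sigma^2_{N,M}-\sigma^2\big)\tod\cN(0,2\kappa\sigma^4).
\]
\item[(iii)] With $\mu$ in place of $\mu_N$, the limits in distribution are as follows, the infinite ones being limits in probability:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\sqrt N\big(\mu\,\wt\theta^2_{N,M}-\theta^2\big)&\sqrt N\big(\mu^{-1}\wt\sigma^2_{N,M}-\sigma^2\big)\\\hline
\gamma=1&\cN(0,2\kappa\theta^4)&\cN(0,2\kappa\sigma^4)\\
1<\gamma<3/2&+\infty&-\infty\\
\gamma=3/2&\cN\big(\tfrac{a+b}3\theta^2,\,2\theta^4\big)&\cN\big(-\tfrac{a+b}3\sigma^2,\,2\sigma^4\big)\\
\gamma>3/2&\cN(0,2\theta^4)&\cN(0,2\sigma^4)
\end{array}
\]
\end{enumerate}
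\end{theorem}

\begin{proof}
By Theorem~\ref{th:Q} and $\mu_N\to\mu>0$, we have $Q_{N,M}\to\mu$ a.s.\ and $\sqrt N(Q_{N,M}/\mu_N-1)\tod\cN(0,2\kappa)$. This gives (i) and, by the delta method, (ii).

For $\gamma=1$, statement (iii) coincides with (ii). For $\gamma>1$ we have $\mu=1$, and as soon as $r_N\le1$,
\[
\beta_N:=\sqrt N(1-\mu_N)=\tfrac{a+b}3\,N^{3/2-\gamma}.
\]
The two quantities in (iii) equal those in (ii) plus $\beta_N\wt\theta^2_{N,M}$ and $-\beta_N\mu_N^{-1}\wt\sigma^2_{N,M}$, respectively. The remaining rows now follow from (i), (ii) and Slutsky's theorem.
\end{proof}

\begin{remark}
In \cite[Theorem~3.6]{CK22}, the last row of the table is asserted for all $\gamma\ge1$. The discrepancy has two sources.

First, \cite[Appendix~A.2.5]{CK22} bounds the covariance of any two distinct increments of $\Delta_hu(t,\cdot)$ by $C/N^2$. But the kernels $k_i$ and $k_{i+1}$ overlap. By Proposition~\ref{prop:cov}, neighboring increments have covariance $\sigma^2\theta^{-2}\delta\,\rho_1(r_N)+O(N^{-2})$, which has order $1/N$ when $\gamma=1$. For forward differences ($a=1$, $b=0$) we get $(\rho_0,\rho_1,\rho_2)=(\frac23,\frac16,0)$, so the variance constant is $2\kappa=\frac94$ instead of $2$. For central differences ($a=b=1$) we get $(\frac5{12},\frac14,\frac1{24})$ and $2\kappa=\frac{87}{25}$.

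Second, centering at $\mu$ requires $\sqrt N(\bE Q_{N,M}-\mu)\to0$. The limit \cite[(3.28)]{CK22} gives only $\bE Q_{N,M}\to\mu$, and the stronger property fails when $1<\gamma\le3/2$. Part (ii) shows that replacing $\mu$ by $\mu_N$ restores the asserted limits in this range.
\end{remark}

\subsection{The role of the domain}

The domain entered only through the properties of $\cP$ listed in Section~\ref{sec:analytic}. Theorems~\ref{th:ux} and~\ref{th:main} therefore already contain the bounded-domain result \cite[Theorem~3.7]{CK22}, with the same correction. They also hold on $(0,\pi)$ with Neumann boundary conditions. There the kernel is $\frac1\pi+\frac2\pi\sum_{n\ge1}e^{-n^2\theta t}\cos(nx)\cos(ny)$, so the bounds \eqref{eq:kernel} acquire an additive constant and only the value of $K$ changes.

\section{Concluding remarks}\label{sec:remarks}

The estimates \eqref{eq:eig} depend on the observation times only through $t_1$. All the results therefore remain true when $M$ and the times vary with $N$, provided that $t_1$ stays bounded away from zero. Under this condition, averaging over more times does not reduce the asymptotic variance, however fast $M$ grows. Lemma~\ref{lem:key} shows why: the leading term $W(k)$ of an increment is the same at every time.

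In \cite{CK22}, asymptotic normality is reached through an intermediate total variation bound of order $1/N$, stated there as Theorem~3.4. Our proof needs no such bound. In fact that distance is at least of order $N^{-1/2}$, as we check in Appendix~\ref{app:tv}.

\appendix
\section{Appendix}

\subsection{Proof of \eqref{eq:kernel}}\label{app:kernel}

On $\bR$, the first bound is immediate and the second follows by scaling. On $(0,\pi)$,
\[
|\cP(t,x,y)|\le\frac2\pi\sum_{n\ge1}e^{-n^2\theta t}\le\frac2\pi\int_0^\infty e^{-z^2\theta t}\dif z=(\pi\theta t)^{-1/2}.
\]
For $m=0,1$ we have $n^{2m}e^{-n^2\theta t}\le(\theta t)^{-m}$, so Parseval's identity gives
\[
\|\partial_x^m\cP(t,x,\cdot)\|^2\le\frac2\pi\sum_{n\ge1}n^{2m}e^{-2n^2\theta t}\le(\theta t)^{-m}(\pi\theta t)^{-1/2}.
\]

\subsection{Proof of \eqref{eq:values}}\label{app:rho}

The variable $D$ has density $(1-|z|)_+$. Hence
\[
\rho_0(r)=2\int_0^{\min(1,1/r)}(1-rz)(1-z)\dif z,
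\]
which gives the first formula. Since $r\le2$ and $D$ is symmetric, $\rho_2(r)=\sE(rD-1)_+$. This vanishes for $r\le1$, and for $r\ge1$ it equals $\int_{1/r}^1(rz-1)(1-z)\dif z=(r-1)^3/(6r^2)$. The last formula restates $\rho_0+2\rho_1+2\rho_2=1$.

\subsection{An auxiliary lower bound}\label{app:tv}

This calculation supports the last remark of Section~\ref{sec:remarks} and is not used elsewhere. Take $G=\bR$, $M=1$ and $h=0$. By translation invariance the $X_{1i}$ have a common variance $v_N$, and $v_N\to1$. The statistic in \cite[Theorem~3.4]{CK22} is
\[
Y_N=\frac1{\sqrt{2N}}\sum_{i=1}^N\Big(\frac{X_{1i}^2}{v_N}-1\Big)\overset d=\sum_\ell c_\ell(Z_\ell^2-1),\qquad c_\ell=\frac{\lambda_\ell}{v_N\sqrt{2N}}.
\]
By \eqref{eq:eig}, $\sum c_\ell^2\to1/2$ and $\sum c_\ell^4=O(1/N)$. Moreover, $\sum c_\ell^3$ has exact order $N^{-1/2}$, because
\[
\frac{(\sum\lambda_\ell^2)^2}{\sum\lambda_\ell}\le\sum\lambda_\ell^3\le(1+K)\sum\lambda_\ell^2 .
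\]
Expanding the logarithm, we obtain
\[
\bE e^{\mathrm iY_N}=\prod_\ell\frac{e^{-\mathrm ic_\ell}}{\sqrt{1-2\mathrm ic_\ell}}
=\exp\Big(-\sum c_\ell^2-\frac{4\mathrm i}3\sum c_\ell^3+O(1/N)\Big).
\]
Thus $|\bE\sin Y_N|$ has exact order $N^{-1/2}$, whereas $\bE\sin Z_1=0$. It follows that $d_{TV}(Y_N,\cN(0,1))\ge cN^{-1/2}$ for some $c>0$ and all large $N$.

\begin{thebibliography}{ABLN20}
\small

\bibitem[ABLN20]{ABLN20}
J.-M. Aza\"is, F. Bachoc, A. Lagnoux and T. M. N. Nguyen.
Semi-parametric estimation of the variogram scale parameter of a Gaussian process with stationary increments.
\emph{ESAIM Probab. Stat.}, 24, 2020. arXiv:1806.03135.

\bibitem[CH20]{CH20}
I. Cialenco and Y. Huang.
A note on parameter estimation for discretely sampled SPDEs.
\emph{Stoch. Dyn.}, 20(3), 2020. arXiv:1710.01649.

\bibitem[Cia18]{Cia18}
I. Cialenco.
Statistical inference for SPDEs: an overview.
\emph{Stat. Inference Stoch. Process.}, 21:309--329, 2018.

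\bibitem[CK22]{CK22}
I. Cialenco and H.-J. Kim.
Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise.
\emph{Stochastic Process. Appl.}, 143:1--30, 2022.
Statements and numbering refer to arXiv:2003.08920, version of July 12, 2021.

\bibitem[CKL20]{CKL20}
I. Cialenco, H.-J. Kim and S. V. Lototsky.
Statistical analysis of some evolution equations driven by space-only noise.
\emph{Stat. Inference Stoch. Process.}, 23:83--103, 2020.

\bibitem[CKP24]{CKP24}
I. Cialenco, H.-J. Kim and G. Pasemann.
Statistical analysis of discretely sampled semilinear SPDEs: a power variation approach.
\emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 12, 2024. arXiv:2103.04211.

\bibitem[Glo00]{Glo00}
A. Gloter.
Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient.
\emph{ESAIM Probab. Stat.}, 4:205--227, 2000.

\bibitem[HT21]{HT21}
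F. Hildebrandt and M. Trabs.
Parameter estimation for SPDEs based on discrete observations in time and space.
\emph{Electron. J. Stat.}, 15, 2021. Numbering refers to arXiv:1910.01004.

\bibitem[IL97]{IL97}
J. Istas and G. Lang.
Quadratic variations and estimation of the local H\"older index of a Gaussian process.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

\end{thebibliography}
\end{document}
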